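# Learning in Strategic Queuing Systems with Buffers of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Routers that choose servers by no-regret learning need more service capacity than a central scheduler does. Abel, Kolumbus, Martín Duque, Palma Foster and Tardos proved that if every server can buffer one packet and all arrival rates are below $1/2$, then a capacity above three times the total arrival rate keeps the system stable. Palma Foster and Tardos lowered this factor to $1/(1-\lambda_{\max})$, where $\lambda_{\max}$ is the largest arrival rate. They showed that it is tight for one-packet buffers and asked what larger buffers achieve.

We show that buffers of size $b$ divide the factor by $b$, up to lower-order terms. With bandit feedback and service rates bounded away from $1$, arbitrary no-regret learners are stable at the factor $\frac{1+\varepsilon}{b(1-\lambda_{\max})}+O_\varepsilon(1)$, and the leading term is optimal for every $b$. In particular, buffers of size $1/(1-\lambda_{\max})$ give a constant factor for all arrival rates below $1$. The proof tracks what the routers know about each buffer and shows that they cannot keep it full without suffering rejections.

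## 1 Introduction

We study routers, also called queues, that compete for servers. Packets reach queue $i$ at rate $\lambda_i$, and server $j$ works at rate $\mu_j$. Each queue uses a learning algorithm to decide where to send its next packet, and it observes only whether the packet was accepted. We ask how large the total capacity $M=\sum_j\mu_j$ must be, relative to the total arrival rate $\Lambda=\sum_i\lambda_i$, for the backlog to stay bounded.

Abel et al. [2025] posed this question for servers with one-packet buffers. Their main theorem gives stability when $M>3\Lambda$ and every $\lambda_i<1/2$. Palma Foster and Tardos [2026] proved that $M>\Lambda/(1-\lambda_{\max})$ suffices, and that no smaller factor does for such buffers. This factor is unbounded as $\lambda_{\max}$ approaches $1$. Both papers leave larger buffers open.

With a one-packet buffer, a busy server is a full server. With a larger buffer, one may hope that a busy server is seldom full. The no-regret property, however, does not make traffic smooth. Learners may send in bursts, synchronize with each other, or overload some servers while others sit idle. A theorem about all no-regret learners has to cover these behaviors.

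Our main result, Theorem 1, is that with buffers of size $b$ all such learners are stable when

$$M>\Big(\frac{1+\varepsilon}{b(1-\lambda_{\max})}+C\Big)\Lambda .$$

Here $C$ depends only on $\varepsilon$ and the largest service rate, which must be below $1$. It does not depend on $b$, the arrival rates, or the numbers of queues and servers. Theorem 4 shows that the leading term is optimal, and that no buffer size brings the factor down to $1$. For service rates at most $1/2$, the tight factor is therefore $\Theta\big(1+\frac{1}{b(1-\lambda_{\max})}\big)$. Our upper bounds need low regret only in expectation.

The constant $C$ we obtain is large. Theorem 3 gives small constants when the arrival rates are comparable. For example, if all arrival rates equal $1/2$ and service rates are at most $1/15$, a second buffer slot already lowers the factor from $2$ to at most $5/3$.

The idea of the proof is that keeping a buffer full takes information. Random service makes the queues lose track of how many slots are free. They can regain this knowledge by letting the buffer drain, in which case refilling it takes $b$ packets. Otherwise they must risk rejections, which low regret limits. We make this precise with a potential function on the conditional distribution of the number of free slots.

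**Related Work.** Gaitonde and Tardos [2023] introduced strategic queuing with no-regret learners, in a model with timestamps and no buffers. Fu et al. [2022] extended that model to networks, and Sentenac et al. [2021] designed cooperative algorithms for it. The papers closest to ours are Abel et al. [2025] and Palma Foster and Tardos [2026]. Like Gaitonde and Tardos and Abel et al., we divide time into long periods and apply a drift theorem of Pemantle and Rosenthal [1999]. From Palma Foster and Tardos we take the tradeoff between the service completed by busy servers and the regret caused by open ones. The block decomposition in Theorem 3(a) also adapts their single-queue analysis.

Our potential on distributions is a discrete relative of Fisher information. That such quantities decrease when independent noise is added is classical [Stam, 1959]; see Kontoyiannis et al. [2005] for a discrete version. Our task is to bound the decrease from below by the probability that a buffer is full, and to charge every increase to admissions and rejections.

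## 2 Model

We use the model of Abel et al. [2025], with room for $b\ge1$ packets at each server. There are $n$ queues with rates $\lambda_i\in(0,1)$ and $m$ servers with rates $\mu_j\in(0,1]$. The largest rates are $\lambda_{\max}$ and $\mu_{\max}$. The system starts empty, and each step $t=1,2,\dots$ has three parts.

1. Queue $i$ receives a new packet with probability $\lambda_i$. Every nonempty queue then sends one packet to a server of its choice.
2. A server that has $v$ free slots and is sent $s$ packets admits $\min(s,v)$ of them, chosen uniformly at random. The others are rejected and stay in their queues. Each sender learns whether its packet was admitted.
3. If server $j$ holds a packet, it completes one with probability $\mu_j$.

All arrival, tie-breaking and service coins are independent. For $b=1$ this is the original model.

The *history* $\mathcal H_t$ records the arrivals, random coins, choices and admission outcomes of all queues through step $t$. It does not record service completions. *Bandit feedback* means that the choices in step $t$ are determined by $\mathcal H_{t-1}$, the arrivals in step $t$, and fresh coins. We assume this throughout. It allows the queues to know all rates and to share their coins and observations.

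**Definition 1.** The system is *stable* if the expected number of packets in it is bounded uniformly over time.

Let $A_{it}$ indicate that a packet of queue $i$ is admitted in step $t$. Let $r_{it}(j)$ indicate that queue $i$ has a packet to send and that server $j$ would admit it, with the current buffers and the other queues' choices held fixed. The *regret* of $i$ against $j$ over an interval is $\sum_t(r_{it}(j)-A_{it})$.

**Definition 2.** Divide time into consecutive *periods* of $T$ steps. The queues are *$(T,\delta)$-learners* if, for all $i,j$ and every period, the expected regret of $i$ against $j$ over the period, given the history before it, is at most $\delta T$.

The earlier papers assume *no regret with high probability*: for every $\eta>0$, given any history, the regret over the next $T$ steps is $o(T)$ with probability at least $1-\eta$. Regret never exceeds $T$, so such queues are $(T,\delta)$-learners for every $\delta>0$ and all large $T$.

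## 3 Analysis

**Theorem 1.** *Let $b\ge1$, $0<\varepsilon\le1$ and $\mu_{\max}<1$. Put $L=\max\{11/\varepsilon,\ 1/(1-\mu_{\max})\}$, and suppose that*

$$M>\Big(\frac{1+\varepsilon}{b(1-\lambda_{\max})}+400L^4\Big)\Lambda .$$

*Then there is a $\delta>0$, depending only on these parameters, such that the system is stable whenever the queues are $(T,\delta)$-learners for some $T\ge1/\delta$. In particular, it is stable whenever they have no regret with high probability.*

We will use the following special case of Theorem 1 of Pemantle and Rosenthal [1999].

**Theorem 2.** *Let $Y_0=0,Y_1,\dots$ be a nonnegative adapted process with uniformly bounded increments. Suppose there are $\alpha,\beta>0$ such that the conditional mean of $Y_{k+1}-Y_k$ is at most $-\alpha$ whenever $Y_k>\beta$. Then $\sup_k\mathbb E Y_k^r<\infty$ for every $r>0$.*

Let $R_{it}$ indicate that a packet of queue $i$ is rejected in step $t$. Let $A^j_t$ and $R^j_t$ count the admissions and rejections at server $j$, and let $A_t$ and $R_t$ be the totals. Let $F^j_t$ indicate that server $j$ is full just after the admissions of step $t$. The share of capacity that is full is

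$$F_t=\sum_j w_jF^j_t\in[0,1],\qquad w_j=\mu_j/M .$$

For a quantity $Z_t$, write $\langle Z\rangle$ for the expectation of its average over a period, given the history before that period. Thus $\Delta_i=\langle A_i\rangle-\lambda_i$ is the expected rate at which queue $i$ shrinks. We assume from now on that the queues are $(T,\delta)$-learners with $T\ge1/\delta$. In the proofs, constants in $O(\cdot)$ may depend on the system, but not on $T$, $\delta$ or the history. A bounded boundary term in a sum over a period thus contributes $O(\delta)$ to the average.

A server that is not full after admissions had room for one more packet, so $r_{it}(j)\ge(A_{it}+R_{it})(1-F^j_t)$. Averaging the regret bounds with weights $w_j$ gives

$$\langle R_i(1-F)\rangle\le\langle A_iF\rangle+\delta,\qquad\text{and hence}\qquad \langle R_i\rangle\le\langle F\rangle+\delta. \tag{1}$$

The first lemma reduces stability to a bound on $\langle F\rangle$.

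**Lemma 1.** *Suppose there are constants $\varphi<1-\lambda_{\max}$ and $c_1,\dots,c_n>0$, independent of $T$ and $\delta$, such that in every period*

$$\langle F\rangle\le\varphi+\sum_kc_k\Delta_k+O(\delta).$$

*Then the system is stable if $\delta$ is small enough.*

*Proof.* Let $Q$ and $Q-Z$ be the vectors of queue lengths at the start and end of a period. Then $|Z_i|\le T$, and $Z_i$ has conditional mean $T\Delta_i$. If $Q_i\ge T$, queue $i$ sends in every step, so (1) gives $\Delta_i\ge1-\lambda_i-\langle F\rangle-\delta$. For small $\delta$, such a queue satisfies

$$\Delta_i+\sum_kc_k\Delta_k\ge\eta:=(1-\lambda_{\max}-\varphi)/2 .$$

Use the inner product $(x,y)=\sum_ic_ix_iy_i+(\sum_ic_ix_i)(\sum_ic_iy_i)$ and its norm. Given the history,

$$\mathbb E(Q,Z)=T\sum_ic_iQ_i\Big(\Delta_i+\sum_kc_k\Delta_k\Big)\ge\eta T\sum_ic_iQ_i-O(T^2)\ge\eta'T\|Q\|-O(T^2)$$

for a constant $\eta'>0$. The error term accounts for the queues with $Q_i<T$. For $Q\ne0$ we also have

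$$\|Q-Z\|\le\|Q\|-\frac{(Q,Z)}{\|Q\|}+\frac{\|Z\|^2}{2\|Q\|}.$$

So the drift of $\|Q\|$ is at most $-\eta'T+O(T^2/\|Q\|)$, and Theorem 2 applies to $\|Q\|$ sampled once per period. Within a period the queues gain at most $nT$ packets, and the buffers hold at most $mb$. ∎

A full server is busy, and the completions and admissions in a period differ by at most $mb$. Therefore

$$M\langle F\rangle\le\langle A\rangle+O(\delta)=\Lambda+\sum_k\Delta_k+O(\delta). \tag{2}$$

With Lemma 1, this recovers the condition $M>\Lambda/(1-\lambda_{\max})$ of Palma Foster and Tardos. Our aim is to replace $\langle A\rangle$ in (2) by roughly $\langle A\rangle/b$.

### 3.1 What the Queues Know About a Buffer

Call the number of free slots at a server its *vacancy*. Let $\mathcal G_t$ consist of $\mathcal H_{t-1}$ and the queues' arrivals, coins and choices in step $t$.

The vacancies of the servers before admission are conditionally independent given $\mathcal G_t$, and the vacancies after admission are conditionally independent given $\mathcal H_t$. This follows by induction on $t$. Given $\mathcal H_{t-1}$, the new arrivals, coins and choices are independent of the buffers. The likelihood of the admission outcomes is a product over servers, and service acts on each server independently. This is where bandit feedback is used.

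Fix any $L\ge\max\{2,1/(1-\mu_{\max})\}$ and put $K=L^2$. For a nonnegative vector $u=(u_0,\dots,u_b)$, define

$$d_v=u_v+Ku_{v-1},\qquad p_v=\frac{u_v}{d_v},\qquad h_v=\frac{u_v^2}{d_v},\qquad J(u)=\sum_{v=0}^b\Big(1-\frac vb\Big)h_v .$$

Here $0/0=0$, and quantities with index $-1$ are zero. The function $J$ is homogeneous of degree one, $h_0=u_0$, and $h_v\le u_v$. So $0\le J(u)\le1$ for a probability vector $u$.

We apply $J$ to the conditional law of a server's vacancy. It is large when that law has a sharp lower edge at a small vacancy, that is, when the queues know how many more packets will just fill the buffer. The next two lemmas describe how service and admission change $J$.

**Lemma 2.** *Let a server of rate $\mu\le\mu_{\max}$ have vacancy law $u$ before service and $u'$ after it. Put $D=J(u)-J(u')$. Then*

$$D\ge\theta\mu u_0,\quad\text{where }\theta=\frac{(L-1)L^2}{(L+1)^3}\ge1-\frac4L,\qquad\text{and}\qquad D\ge\frac{\mu u_v}{108\,(2K)^v}\quad\text{for all }v<b .$$

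*Proof.* Put $q=1-\mu$. For $v<b$ we have $u'_v=qu_v+\mu u_{v-1}$ and $d'_v=qd_v+\mu d_{v-1}$. Expanding the square gives $h'_v=qh_v+\mu h_{v-1}-\gamma_v$, where $\gamma_0=0$ and

$$\gamma_v=\frac{qd_v\cdot\mu d_{v-1}}{qd_v+\mu d_{v-1}}\,(p_v-p_{v-1})^2\ \ge\ \frac{\mu L}{L+1}\,u_{v-1}(p_v-p_{v-1})^2 .$$

The inequality holds because $xy/(x+y)$ is increasing in both arguments, $qd_v\ge Lu_{v-1}$, and $\mu d_{v-1}\ge\mu u_{v-1}$. Summing with weights $1-v/b$, we get

$$D=\frac1b\sum_{l=0}^{b-1}S_l,\qquad S_l=\mu h_l+\sum_{v=1}^l\gamma_v .$$

Fix $l$. Put $\tilde p_v=p_v$ for $v\le l$, and $\tilde p_{l+1}=0$. Since $h_l\ge u_lp_l^2$,

$$S_l\ge\frac{\mu L}{L+1}\sum_{v=1}^{l+1}u_{v-1}(\tilde p_v-\tilde p_{v-1})^2 .$$

Take any $k\le l$ with $p_k\ge1/2$, so that $u_k>0$. Let $r$ be the first index above $k$ for which $r=l+1$ or $u_r\le Lu_{r-1}$. Then $\tilde p_r\le L/(L+K)=1/(L+1)$. Each of $u_{k+1},\dots,u_{r-1}$ exceeds $L$ times its predecessor, so

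$$\sum_{v=k+1}^r\frac1{u_{v-1}}\le\frac{L}{(L-1)u_k}.$$

Apply Cauchy–Schwarz to $p_k-\tilde p_r=\sum_{v=k+1}^r(\tilde p_{v-1}-\tilde p_v)$. This yields

$$S_l\ge\mu\,\frac{L-1}{L+1}\,u_k\Big(p_k-\frac1{L+1}\Big)^2. \tag{3}$$

If $u_0>0$ then $p_0=1$, and (3) with $k=0$ proves the first claim.

For the second claim, assume $u_v>0$ and let $k\le v$ maximize $u_kK^{-k}$. Then $u_k\ge Ku_{k-1}$, so $p_k\ge1/2$. Also $u_k\ge K^{-v}u_v$. As $L\ge2$, (3) gives $S_l\ge\mu K^{-v}u_v/108$ for every $l\ge v$. These values of $l$ make up a fraction $(b-v)/b\ge1/(v+1)\ge2^{-v}$ of all values. ∎

**Lemma 3.** *Given $\mathcal G_t$, the expected increase of $J$ at server $j$ during the admissions of step $t$ is at most $\mathbb E[A^j_t\mid\mathcal G_t]/b+I^j_t$, where*

$$I^j_t=\min\big\{\mathbb E[A^j_tF^j_t\mid\mathcal G_t],\ K\,\mathbb E[R^j_t\mid\mathcal G_t]\big\}.$$

*Proof.* Present the packets to the server one at a time, revealing each outcome. This reveals the same information about the vacancy as the actual outcomes do, namely the number admitted.

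Let $u$ be the law before one packet is presented. On rejection, the unnormalized new law is $(u_0,0,\dots,0)$. On admission it is $(u_1,\dots,u_b,0)$. By homogeneity, the expected new value of $J$ is

$$u_0+u_1+\sum_{v=2}^b\Big(1-\frac{v-1}b\Big)h_v .$$

The expected increase is therefore

$$(u_1-h_1)+\frac1b\sum_{v=1}^bh_v\le\frac{Ku_0u_1}{u_1+Ku_0}+\frac{1-u_0}b\le\min\{u_1,Ku_0\}+\frac{1-u_0}b .$$

Here $u_0$ is the probability that the packet is rejected, and $u_1$ is the probability that it takes the last slot. The number of packets that take the last slot in step $t$ is at most $A^j_tF^j_t$. Summing over the packets and taking expectations proves the lemma. ∎

Let $D^j_t\ge0$ be the decrease of $J$ at server $j$ during the service of step $t$, and put $D_t=\sum_jD^j_t$.

**Lemma 4.** *In every period, $\langle D\rangle\ge\theta M\langle F\rangle$, and*

$$\langle D\rangle\le\langle A\rangle/b+K\langle R\rangle+O(\delta), \tag{4}$$

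$$\langle D\rangle\le\langle A\rangle/b+(K+1)\langle AF\rangle+O(\delta). \tag{5}$$

*Proof.* The lower bound is Lemma 2 with $u_0=\mathbb E[F^j_t\mid\mathcal H_t]$. Since $J$ stays in $[0,1]$, Lemma 3 gives

$$\langle D\rangle\le\langle A\rangle/b+\sum_j\langle I^j\rangle+m/T,$$

and (4) follows.

For (5), fix $t$ and $j$, condition on $\mathcal G_t$, and drop $t$ from the notation. The sum $\sum_{k\ne j}w_kF^k$ is independent of $(A^j,R^j,F^j)$. Let $f\in[0,1-w_j]$ be its mean. A minimum is at most any convex combination, so

$$I^j\le(f+w_j)\,\mathbb E[A^jF^j]+(1-f-w_j)K\,\mathbb E[R^j]\le\mathbb E[A^jF]+K\,\mathbb E[R^j(1-F)].$$

The last step uses independence and the fact that $F^j=1$ whenever $R^j>0$. Now sum over $j$ and apply the first inequality in (1). ∎

### 3.2 Many Queues with Small Arrival Rates

The bound $\langle AF\rangle\le n\langle F\rangle$ is too weak when $n$ is much larger than $\Lambda$. Many small queues might hold back packets and release them together at moments when $F$ is large. The next lemma shows that low regret limits this, so that $n$ can essentially be replaced by a multiple of $\Lambda$. Call queue $i$ *light* if $\lambda_i\le1/4$. At most $4\Lambda$ queues are not light.

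**Lemma 5.** *If $\Lambda\ge1/2$ and $M\ge1$, then in every period*

$$\langle AF\rangle\le201K\Lambda\langle F\rangle+2\sum_{i\text{ light}}\Delta_i+864e^{-4K}\big(\langle D\rangle+\Lambda/b\big)+O(\delta).$$

*Proof.* The following counts concern light queues only. In step $t$, let $a_t$, $\hat A_t$ and $\hat R_t$ count their arrivals, admissions and rejections. Let $y_t$ count the light queues that are nonempty at the end of the step. Let $a'_t$ count the arrivals at those that were nonempty at the end of step $t-1$. The number of light senders is

$$N_t=\hat A_t+\hat R_t=y_{t-1}+a_t-a'_t .$$

Note that $\hat R_t\le y_t$ and $N_t\ge\max\{y_{t-1},y_t\}$. Put

$$H=50K\Lambda,\qquad z_t=\min\{y_t,H\},\qquad e_t=y_t-z_t .$$

We will use $x^+\le2^x$, and $\mathbb E s^{a_t}\le e^{(s-1)\Lambda}$ for $s\ge1$.

Set $g_t=a_t-N_t+\hat R_t/2=a'_t-y_{t-1}+\hat R_t/2$. Direct expansion gives

$$\hat A_tF_t-\tfrac12\hat R_t(1-F_t)=(\hat A_t-a_t)+W_t,\qquad W_t=a_tF_t+(1-F_t)g_t. \tag{6}$$

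We bound $W_t$ separately for two kinds of steps.

*Steps with $y_{t-1}\ge1$.* Put $\xi_t=\max\{a'_t-y_{t-1}/2,\ a_t-H/2\}$. We claim that

$$g_t\le\tfrac12(z_t-z_{t-1})+\xi_t-\tfrac12e_{t-1}.$$

If $y_t\le H$, this follows from $\hat R_t\le z_t$ and the first term of the maximum. If $y_t>H$, it follows from $z_t\ge z_{t-1}$ and $g_t\le a_t-N_t/2\le a_t-(H+e_{t-1})/2$.

We have $\frac12(z_t-z_{t-1})+\xi_t\ge-H$ and $a_tF_t\le HF_t+(a_t-H)^+$. Hence

$$W_t\le\tfrac12(z_t-z_{t-1})+2HF_t+\big[\xi_t+(a_t-H)^+\big]-\tfrac12(1-F_t)e_{t-1}. \tag{7}$$

The bracket has nonpositive mean given $\mathcal H_{t-1}$. Indeed, if $y_{t-1}\ge H/2$, it is at most $2a_t-H/4$, whose mean is negative. If $1\le y_{t-1}<H/2$, it is at most $a'_t-y_{t-1}/2+2(a_t-H/4)^+$. Since the queues are light, this has mean at most $-y_{t-1}/4+2\cdot2^{-H/4}e^\Lambda<0$.

*Steps with $y_{t-1}=0$.* Here $0\le g_t=\hat R_t/2\le y_t/2$, so

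$$W_t\le\tfrac12(z_t-z_{t-1})+HF_t+(a_t-H)^+F_t+\tfrac12e_t, \tag{8}$$

and $e_t\le(a_t-H)^+$. If $e_t>0$, then (7) applies to step $t+1$. Its last term cancels all of $e_t/2$ except $F_{t+1}e_t/2$.

Sum (7) and (8) over the period. The terms in $z_t$ telescope, and we obtain

$$\langle W\rangle\le2H\langle F\rangle+\langle B\rangle+O(\delta),\qquad B_t=\mathbf 1\{y_{t-1}=0\}\,(a_t-H)^+(F_t+F_{t+1}).$$

By (1), the average of the left side of (6) is at least $\frac12\langle\hat AF\rangle-O(\delta)$. Adding the queues that are not light gives

$$\langle AF\rangle\le(4H+4\Lambda)\langle F\rangle+2\sum_{i\text{ light}}\Delta_i+2\langle B\rangle+O(\delta). \tag{9}$$

It remains to bound $B_t$, which comes from rare bursts of arrivals. If $y_{t-1}=0$, then at most $U=a_t+a_{t+1}+8\Lambda$ packets are admitted in steps $t$ and $t+1$ together. So a server can be full in either step only if its vacancy after the admissions of step $t-1$ was at most $U$. The pair $(a_t,a_{t+1})$ is independent of that vacancy and $\mathcal H_{t-1}$. With $s=4K\ge16$, for every $v$,

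$$\mathbb E\big[(a_t-H)^+\mathbf 1\{U\ge v\}\big]\le\mathbb E\big[2^{a_t-H}s^{U-v}\big]\le s^{-v}2^{-H}e^{5s\Lambda}\le s^{-v}e^{-4K}.$$

We used $8\ln s\le2s$, $H=12.5\,s\Lambda$ and $\Lambda\ge1/2$.

Let $u$ be the law of this vacancy at server $j$, given $\mathcal H_{t-1}$. The second part of Lemma 2 gives

$$\sum_{v=0}^bu_vs^{-v}\le\frac{108D^j_{t-1}}{\mu_j}\sum_{v<b}2^{-v}+s^{-b}\le\frac{216D^j_{t-1}}{\mu_j}+\frac1b .$$

Averaging with weights $w_j$, we find

$$\mathbb E[B_t\mid\mathcal H_{t-1}]\le2e^{-4K}\Big(\frac{216D_{t-1}}M+\frac1b\Big)\le432e^{-4K}\Big(D_{t-1}+\frac\Lambda b\Big).$$

Substitute this into (9), and use $4H+4\Lambda\le201K\Lambda$. ∎

*Proof of Theorem 1.* If $\Lambda<1/2$, then $\lambda_{\max}<1/2$ and $M>2\Lambda$, so (2) and Lemma 1 give stability. Otherwise Lemma 5 applies. Substitute it into (5), and use $864(K+1)e^{-4K}\le1/L$ and $\langle A\rangle=\Lambda+\sum_i\Delta_i$. This gives

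$$\Big(1-\frac1L\Big)\langle D\rangle\le\Big(1+\frac1L\Big)\frac\Lambda b+201K(K+1)\Lambda\langle F\rangle+\sum_ic'_i\Delta_i+O(\delta),$$

where $c'_i=1/b+2(K+1)\mathbf 1\{i\text{ light}\}>0$. By Lemma 4, the left side is at least $(1-5/L)M\langle F\rangle$. Hence

$$\Gamma\langle F\rangle\le\Big(1+\frac1L\Big)\frac\Lambda b+\sum_ic'_i\Delta_i+O(\delta),\qquad\Gamma=\Big(1-\frac5L\Big)M-201K(K+1)\Lambda .$$

Since $L\ge11/\varepsilon\ge11$, we have $(1-5/L)(1+\varepsilon)\ge1+1/L$ and $(1-5/L)\,400K^2\ge201K(K+1)$. The hypothesis on $M$ therefore implies

$$\Gamma>\Big(1+\frac1L\Big)\frac{\Lambda}{b(1-\lambda_{\max})}.$$

Divide by $\Gamma$ and apply Lemma 1. ∎

If the condition is allowed to depend on $n$, Lemma 5 is not needed and the constants are much smaller.

**Theorem 3.** *The conclusion of Theorem 1 also holds under either of the following conditions.*

*(a) $b\ge2$, $\mu_{\max}\le\frac1{15}$, and $M>\dfrac{2\Lambda}{3(1-\lambda_{\max})}+\dfrac n6$.*

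*(b) $\mu_{\max}\le\frac12$ and $M>\dfrac{7\Lambda}{b(1-\lambda_{\max})}+27n$.*

*Proof.* By (1), $\langle R\rangle\le n\langle F\rangle+O(\delta)$. For (b), take $L=2$, so that $K=4$ and $\theta=4/27$. Lemma 4 gives $(4M/27-4n)\langle F\rangle\le\langle A\rangle/b+O(\delta)$, and Lemma 1 applies.

For (a), fix a server of rate $\mu=1-q$. Cut the period into blocks, starting a new block at each step in which this server is sent a packet. Within a block, the conditional law $u$ of its vacancy after admissions changes only through service. Suppose that a block has $s$ steps and begins with $u_0=f$. Then, $l$ steps later, $u_0=fq^l$ and $u_1\ge fl\mu q^{l-1}$. Summing over the block,

$$\mu\sum u_0=f(1-q^s),\qquad\mu\sum(u_0+u_1)\ge f(2-2q^s-s\mu q^{s-1}).$$

We have $q^{-s}\ge e^{s\mu}\ge\frac12+\frac{15}7s\mu\ge\frac12+2s\mu/q$, because the minimum of $e^\tau-\frac{15}7\tau$ is $\frac{15}7(1-\ln\frac{15}7)>\frac12$. Rearranging gives

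$$\mu\sum u_0\le\tfrac23\,\mu\sum(u_0+u_1)+\tfrac16fq^s .$$

As $b\ge2$, the quantity $\mu(u_0+u_1)$ is at most the conditional probability of a completion. Except in the last block, $fq^s$ is at most the conditional expected number of rejections at this server in the first step of the next block. Summing over blocks and servers yields

$$M\langle F\rangle\le\tfrac23\langle A\rangle+\tfrac16\langle R\rangle+O(\delta).$$

So $(M-n/6)\langle F\rangle\le\frac23\langle A\rangle+O(\delta)$, and Lemma 1 applies. ∎

When all arrival rates equal $1/2$, we have $n=2\Lambda$, and condition (a) reads $M>\frac53\Lambda$.

### 3.3 Lower Bounds

We now show that the leading term of Theorem 1 is optimal, that the factor stays above $1$, and that some restriction on $\mu_{\max}$ is needed.

**Theorem 4 (Lower Bound).** *Fix $b\ge1$ and $\lambda\in(0,1)$, and put $x=\frac1{b(1-\lambda)}$. In each case below there is an unstable system in which all queues have rate $\lambda$ and have no regret with high probability.*

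*(a) If $x\ge4$ and $\alpha<x$: one queue, arbitrarily small service rates, and $M>\alpha\Lambda$.*

*(b) If $\alpha<(e^\lambda-1)/\lambda$: one queue, arbitrarily small service rates, and $M>\alpha\Lambda$.*

*(c) If $2\le m<\frac1{4(1-\lambda)}$: two queues and $m$ servers of rate $1$.*

The examples use *schedules*, in which each queue's choice is a fixed periodic function of time. In the *saturated* system, every queue sends in every step, regardless of its arrivals. Consider a schedule on $k$ identical servers. Assume that the saturated Markov chain, whose state is the buffer contents and the position in the schedule, has a single recurrent class. Let $\ell_i$ be the long-run rejection rate of queue $i$ in this chain. Let $\sigma_i$ be the long-run mean of $\sum_{j\le k}(1-r_{it}(j))$.

**Lemma 6.** *Suppose that $m\ge k$ and $1-\lambda_i<\ell_i<\sigma_i/m$ for every $i$. Then some schedule on $m$ such servers has no regret with high probability and is unstable.*

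*Proof.* Divide time into phases of $S$ steps, where $S$ is a large multiple of the length of the schedule. In phase $r$, run the schedule on servers $r+1,\dots,r+k$ modulo $m$.

Consider $m$ consecutive phases of the saturated system, started from any state. As $S\to\infty$, queue $i$ suffers $(\ell_i+o(1))mS$ rejections in expectation. Any fixed server plays each of the $k$ roles once, so it would reject queue $i$ at least $(\sigma_i-o(1))S$ times in expectation. Fix $S$ large enough that, over these phases, every expected regret is negative and every queue has more expected arrivals than admissions.

By the Azuma–Hoeffding inequality, there are $c,C>0$ with the following property. In a saturated run from any time and state, with probability at least $1-Ce^{-cs}$, after $s$ steps all regrets are nonpositive and every queue has had at least $cs$ more arrivals than admissions. In particular, the largest regret ever reached in such a run has bounded expectation.

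In the real system, call a step *idle* if some queue has nothing to send. Until the next idle step, the system coincides with a saturated run. Choose $s_0$ with $\sum_{s\ge s_0}Ce^{-cs}\le1/2$, and condition on every queue receiving a packet in each of the next $s_0$ steps. This only adds arrivals and does not affect the saturated admissions. So, from any history, with probability at least $\frac12\prod_i\lambda_i^{s_0}$ there is never another idle step.

The number of future idle steps is thus dominated by a geometric variable. It follows that the positive part of the regret over any interval has bounded conditional expectation, and Markov's inequality gives no regret with high probability. After the last idle step the backlog grows linearly almost surely, so the system is unstable. ∎

*Proof of Theorem 4.* In (a) and (b), the servers have a common rate $\mu$ that we take to $0$. The state in which all buffers are full can be reached from every state, so there is a single recurrent class. We let $m$ be the largest integer below $\sigma/\ell$, so that $M=\mu\sigma/\ell-o(1)$.

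(a) The queue visits $k=\lceil\tau/(b\mu)\rceil$ servers in cyclic order, staying $b$ steps at each. A visit leaves the buffer full with probability at least $(1-\mu)^b=1-o(1)$. The number of successful service coins before the next visit converges to a Poisson variable $P$ of mean $\tau$. Between visits, the buffer stays full for $(1-e^{-\tau}+o(1))/\mu$ steps in expectation. Hence

$$\ell\to\ell(\tau):=\frac{\mathbb E(b-P)^+}b,\qquad\mu\sigma\to\frac{1-e^{-\tau}}b\ge\frac{1-\ell(\tau)}b .$$

The function $\ell(\tau)$ decreases continuously and strictly from $1$ to $0$. Let $\ell(\tau^*)=1-\lambda$, and take $\tau$ slightly below $\tau^*$. For small $\mu$ we then have $\ell>1-\lambda$, and $M$ exceeds any prescribed number below $\lambda x$.

It remains to check $m\ge k$, for which $\tau^*/b<\lambda x$ suffices. From $(b-P)^+\le2^{b-1-P}$ we get $1/x\le2^{b-1}e^{-\tau^*/2}$, so $e^{\tau^*/2}\le x^b$. For $x\ge4$ this gives $\tau^*/b\le2\ln x<x-1\le\lambda x$.

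(b) The queue visits $k=\lceil\lambda/\mu\rceil-1$ servers in cyclic order, one step at each. Its throughput is at most $k\mu<\lambda$, so $\ell>1-\lambda$. Let $q=1-\mu$, and let $f$ be the stationary probability that a server is full just after the admissions of its turn. Then $\ell=fq^k$ and $\sigma=f\sum_{s=1}^kq^s$. So

$$\mu\sigma/\ell=q(q^{-k}-1)\to e^\lambda-1 .$$

This limit exceeds $\lambda$, so $m\ge k$ for small $\mu$.

(c) Take $k=2$ and a rational $\eta$ with $1-\lambda<\eta/2<1/(4m)$. In a fraction $\eta$ of the steps, both queues choose server 1. In the other steps one queue chooses each server, and the two roles are shared equally. Eventually, at the start of every step, server 1 has exactly one free slot and server 2 is empty. Thus $\ell_i=\eta/2$. Server 1 would reject queue $i$ with probability $1/2$ whenever the other queue chooses it, so $\sigma_i\ge1/4$.

Lemma 6 completes all three cases. ∎

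Let $\kappa_b(\lambda)$ be the infimum of the factors $\alpha$ such that $M>\alpha\Lambda$ guarantees stability, over all systems with buffer size $b$, $\lambda_{\max}\le\lambda$ and $\mu_{\max}\le1/2$, and all bandit learners that have no regret with high probability.

**Corollary 1.** *With $x=\frac1{b(1-\lambda)}$ and absolute implied constants, $\kappa_b(\lambda)=\Theta(1+x)$. Moreover, for $x\ge4$,*

$$x\le\kappa_b(\lambda)\le x+O(x^{4/5}).$$

*Proof.* The lower bounds are Theorem 4(a) and (b). The upper bounds are Theorem 1 with $\varepsilon=1$ and with $\varepsilon=x^{-1/5}$. ∎

## 4 Conclusion

Under bandit feedback and random service, buffers of size $b$ reduce the overprovisioning that no-regret learners need from $1/(1-\lambda_{\max})$ to about $1/(b(1-\lambda_{\max}))$, until a constant is reached. Nothing is assumed about how the learners distribute or time their packets. The gain comes from a limit on what they can know about the buffers.

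We have not determined the exact factor when $b(1-\lambda_{\max})$ is of order one or larger. For slow servers, any $b\ge2$ and all arrival rates equal to $1/2$, it lies between $2(\sqrt e-1)\approx1.30$ and $5/3$. For unequal arrival rates the gap between our constants is much wider. It also remains open whether a similar information argument applies to networks with several hops.
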